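# Generalization from the Dimension of Trained Embeddings: Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks whose embeddings have low intrinsic dimension tend to generalize well. A recent explanation uses the rate $n^{-1/d}$ at which a $d$-dimensional empirical distribution converges in Wasserstein distance, but it requires the network to be independent of the sample. We determine the rate when the network is trained on that sample by an arbitrary algorithm. For a layer of bounded spectral norm and any width, the rate is $n^{-1/(d+2)}$ before the activation and $n^{-1/(2d)}$ after it. If the embeddings lie near a smooth manifold of dimension $d\ge4$, which may itself be learned, both rates return to $n^{-1/d}$. These rates, and those for intermediate smoothness, are optimal up to logarithms. As a consequence, ReLU networks of any size obey a generalization bound involving only spectral norms and the embedding geometry of the first hidden layer. Spectral norms alone are known to give no such bound, and the geometry of the final layer cannot replace that of the first.

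## 1. Introduction

Large neural networks generalize although they have enough parameters to memorize their data. One response is to study the representations they compute instead of their parameters. Intrinsic dimension is an attractive statistic for this purpose, since it needs no labels and correlates with test accuracy (Ansuini et al., 2019).

Yu et al. (2026) proposed a mechanism behind this correlation. If a layer's embedding distribution has dimension $d$, its empirical version converges at rate about $n^{-1/d}$ in Wasserstein distance, and a Lipschitz tail passes this rate on to the loss. Their theorem concerns a fixed model. As they point out, training embeddings violate its independence assumption.

This restriction leaves the main question unanswered. For a fixed model with bounded loss, Hoeffding's inequality gives $n^{-1/2}$ in every dimension. To explain generalization, low dimension must limit overfitting *on the training sample*.

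We show that it does, and we find the rates. Suppose the training and population embeddings at a layer both have dimension $d$, and the loss is $\bar L$-Lipschitz in the embedding. Then, for every training algorithm and up to logarithms,

$$
R(F)-\hat R_n(F)\;\lesssim\;\bar L\,(B^2/n)^{1/s}.
$$

Here $B$ measures the complexity of a single linear probe of the preceding layer, and $B=1$ at the first layer. For $d\ge4$, the optimal exponent $s$ is as follows.

| Embedding | Bounded weight norm | General | Smooth |
|---|---|---|---|
| Independent of the sample | none needed | $d$ | $d$ |
| Trained, before or after ReLU | Frobenius | $d$ | $d$ |
| Trained, before activation | spectral | $d+2$ | $d$ |
| Trained, after activation | spectral | $2d$ | $d$ |
| Trained, one linear layer later | spectral | no bound | no bound |

We make three contributions.

1. We prove these bounds with no dependence on width, input dimension or the size of the tail. The post-activation bound even allows the activation to be learned: it may be any 1-Lipschitz gradient of a convex function.
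2. We prove a comparison inequality between training and held-out Wasserstein errors that needs no dimension assumption.
3. We prove matching lower bounds, which apply to every learning algorithm, and show why final-layer dimension is insufficient.

## 2. Related Works

**Norm-Based Generalization Bounds.** Bartlett et al. (2017), Golowich et al. (2018) and Shamir (2026) control Frobenius or stronger norms of all layers. Vardi et al. (2022) show that spectral norms alone give no width-independent bound for ReLU networks. Magen and Shamir (2023) allow any Lipschitz tail after a Frobenius-bounded linear layer and find sample complexity $\exp(\tilde\Theta(\varepsilon^{-2}))$. We show that low embedding dimension makes the sample complexity polynomial in both settings.

**Representation-Based Bounds.** Chuang et al. (2021) and Yu et al. (2026) apply the Wasserstein rates of Weed and Bach (2019) to fixed features. Mohammadigohari and Mücke (2026) account for same-sample selection, using kernel heads and threshold-class complexities of the encoder family. Li and Xu (2026) obtain bounds from feature spectra that retain width factors. Niles-Weed and Rigollet (2022) prove Wasserstein bounds uniformly over low-rank linear projections. To our knowledge, rates in terms of the nonlinear intrinsic dimension of trained embeddings of unbounded width were not known.

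**Sources of the Techniques.** Lemma A.4 adapts the chaining argument of Maurer (2016). Hundrieser et al. (2022) show that transport potentials inherit low entropy from a *fixed* low-dimensional set. Our post-activation proof builds on that principle, but our set is learned and lies in a space of unbounded dimension, so it is too expensive to describe. The smooth case uses a change of variables in the manner of Minty (1962) and Dudley (1974). Neuron sampling is a form of Maurey's empirical method. Our ReLU lower bound refines the observation of Vardi et al. that a nonsmooth activation can turn orthogonal vectors into correlated ones.

## 3. Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm, $n\ge2$, $\delta\in(0,1)$ and $\lambda=\log(en/\delta)$. The Schatten norm $\|W\|_p$ is the $\ell_p$ norm of the singular values of $W$. Thus $\|W\|_2$ is the Frobenius norm and $\|W\|_\infty$ is the spectral norm. All suprema are assumed measurable.

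### 3.1 Measures and Wasserstein Distance

**Definition 3.1 (Sampling error).** The Wasserstein distance is $\mathcal W_1(\nu,\nu')=\sup_f\int f\,d(\nu-\nu')$, with the supremum over 1-Lipschitz $f$. If $\nu_m$ is the empirical measure of $m$ independent draws from $\nu$, we write
$$w_m(\nu)=\mathbb E\,\mathcal W_1(\nu,\nu_m).$$

### 3.2 Network Decomposition and Embeddings

**Definition 3.2 (Embedding distributions).** We decompose a network as $F=g\circ\phi$, where $g$ is the *tail* and the *embedding* is
$$\phi(x)=W\psi(x)\qquad\text{or}\qquad\phi(x)=\sigma(W\psi(x)).$$
The *backbone* $\psi$ consists of all earlier layers. For independent $X_1,\dots,X_n\sim P_X$, the population embedding distribution $\mu$ is the image of $P_X$ under $\phi$. The training embedding distribution is $\hat\mu=\frac1n\sum_i\delta_{\phi(X_i)}$.

The population and training risks are $R(F)=\mathbb E\,\ell(F(X),Y)$ and $\hat R_n(F)=\frac1n\sum_i\ell(F(X_i),Y_i)$.

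**Remark.** All of $\psi,W,\sigma,g$, and all widths, may depend on the training sample.

### 3.3 Geometric Complexity

**Definition 3.3 (Regular distribution).** Let $A\ge1$, $\beta\in[1,2]$ and $d\ge2\beta$. A probability measure $\nu$ is *$(d,\beta,A)$-regular* in the following cases.

- For $\beta=1$: $w_m(\nu)\le Am^{-1/d}$ for all $1\le m\le n$.
- For $\beta>1$: $d$ is an integer, and the mean distance under $\nu$ to the union of the images of at most $A$ charts is at most $An^{-\beta/d}$.

A *chart* with constant $A$ is a $C^1$ map $\Gamma$ on $[0,1]^d$ with $\|D\Gamma\|_\infty\le A$ and $\|D\Gamma(t)-D\Gamma(t')\|_\infty\le A|t-t'|^{\beta-1}$.

**Remark.** The case $\beta=1$ is the condition used by Yu et al. For a compactly supported measure, it holds with some $A$ for every $d$ above the upper Wasserstein dimension (Weed and Bach, 2019). The case $\beta=2$ covers compact smooth manifolds.

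### 3.4 Standing Assumption

**Assumption 3.4 (Linear probes).** The backbone belongs to a fixed class $\Psi$ of maps into Euclidean unit balls. There is $B\ge1$ such that the class of *probes* $\mathcal H=\{\langle u,\psi(\cdot)\rangle:\psi\in\Psi,\ |u|\le1\}$ satisfies
$$\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^m\xi_ih(x_i)\le B\sqrt m$$
for all $m\le2n$ and all $x_1,\dots,x_m$, where the $\xi_i$ are independent uniform signs.

**Remark.** For the input layer, or any frozen backbone, $B=1$. For $k-1$ trained ReLU layers on the unit ball, with spectral norms at most one and Frobenius norms at most $M_j\ge1$, one can take $B=(1+\sqrt{2k\log2})\prod_jM_j$ (Golowich et al., 2018). Some control of probes is necessary, since every probe is itself a one-dimensional embedding.

## 4. Main Theoretical Results

### 4.1 Dimension-Dependent Bound for Trained Networks

**Theorem 4.1 (Convergence of trained embeddings).** Under Assumption 3.4, the following holds with probability at least $1-\delta$, simultaneously for all embeddings and parameters below. If $\mu$ and $\hat\mu$ are both $(d,\beta,A)$-regular, then
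$$
\mathcal W_1(\mu,\hat\mu)\le C\lambda^3\,(B^2/n)^{1/s},
$$
where $C$ depends only on $(d,\beta,A)$ and $s$ is as follows.

**(a)** If $\phi=W\psi$ with $\|W\|_p\le1$ and $p\in[2,\infty]$, then
$$s=\max\Big\{d,\ 2+\Big(1-\frac2p\Big)\frac d\beta\Big\}.$$

**(b)** If $\phi=\sigma(W\psi)$ with $\|W\|_\infty\le1$, and $\sigma$ is any 1-Lipschitz gradient of a convex function, then
$$s=2d/\beta.$$

**(c)** If $\phi=\mathrm{ReLU}(W\psi)$ with $\|W\|_2\le1$, then $s=\max\{d,4\}$.

**Corollary 4.2 (Generalization gap).** Suppose there are $K$ classes. With probability at least $1-\delta$, the following holds for every $F=g\circ\phi$ with $\phi$ as in (a), (b) or (c). If each $z\mapsto\ell(g(z),k)$ is $\bar L$-Lipschitz with values in $[0,1]$, and the population and training embeddings of each observed class are $(d,\beta,A)$-regular, then
$$
R(F)\le\hat R_n(F)+C\bar L\log^3\!\Big(\frac{eKn}\delta\Big)\Big(\frac{KB^2}n\Big)^{1/s}+C\sqrt{\frac{K+\log(1/\delta)}n}.
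$$

**Remarks.**

- **Spectral norms and dimension suffice.** At the first hidden layer $B=1$, and $\bar L$ is at most the Lipschitz constant of the loss times the product of the later spectral norms. Part (b) then applies to ReLU networks of every width and depth.
- **Learned activations are free.** Part (b) includes all nondecreasing 1-Lipschitz coordinatewise activations, arbitrary biases, softmax, proximal maps of convex functions, and 1-Lipschitz gradients of input-convex networks of any size.
- **No Bayes terms.** Unlike the bound of Yu et al., the corollary needs no Lipschitz Bayes predictor and contains no irreducible noise term.

### 4.2 Comparison with Held-Out Convergence

Part (a) follows from an inequality that assumes nothing about dimension.

**Theorem 4.3 (Training versus held-out error).** Under Assumption 3.4, with probability at least $1-\delta$, every $\phi=W\psi$, every orthogonal projection $\Pi$ and every integer $1\le J\le\lambda$ satisfy
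$$
\mathcal W_1(\mu,\hat\mu)\le CJ\big(w_n(\mu)+w_n(\hat\mu)\big)+C\!\int|z-\Pi z|\,d(\mu+\hat\mu)+CJn^{1/J}\lambda^2\frac{B\|\Pi W\|_2}{\sqrt n},
$$
where $C$ is universal.

**Remark.** The choice $J=\lfloor\lambda\rfloor$ gives $n^{1/J}\le e$. For regular embeddings with $d>2$ and fixed $B$, $\delta$ and $\|W\|_2$, taking $\Pi=I$ and a large constant $J$ gives $O(n^{-1/d})$ with no logarithm.

### 4.3 Optimality and the Final Layer

**Theorem 4.4 (Matching lower bounds).** Let $\beta\in[1,2]$ and let $d\ge\max\{3,2\beta\}$ be an integer. Consider case (a), case (b) with $\sigma=\mathrm{ReLU}$, or case (c) with $d\ge4$, and let $\psi(x)=x$.

There are $A,c>0$ depending only on $d$ such that, for every $n$, there exist an input distribution on a unit ball, a 1-Lipschitz loss, a finite family of binary labelings, and a family of networks with 1-Lipschitz tails, with these properties.

1. For each network, every distribution on the support of its embedding is $(d,\beta,A)$-regular. Each labeling has zero risk under some network.
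2. For each labeling and each sample, some network has $\hat R_n(F)=0$ and $R(F)\ge cn^{-1/s}$. For each sample, some network has $\mathcal W_1(\mu,\hat\mu)\ge cn^{-1/s}$.
3. Every learning algorithm has expected risk at least $cn^{-1/s}$ on some labeling.

**Proposition 4.5 (Insufficient hypotheses).** For every $n$, there are examples of each of the following.

1. A ReLU network with spectral norms at most one has a two-point embedding at every layer after the first hidden layer, yet $\hat R_n(F)=0$ and $R(F)\ge1/6$ for a 1-Lipschitz loss.
2. An embedding $\phi(x)=Wx$ with $\|W\|_\infty\le1$ has $\mathcal W_1(\mu,\hat\mu)\ge1/2$, although $\mu$ is $(2,1,1)$-regular. The same is possible with $\hat\mu$ in place of $\mu$.

Part 1 is essentially the lower bound of Vardi et al. (2022). It shows that the final-layer bound of Yu et al. does not extend to the training sample.

**Summary.** Low dimension limits overfitting when it holds on both seen and unseen inputs, at a layer whose incoming probes generalize. Roughness of the embedding determines how far the rate falls short of $n^{-1/d}$. The upper bounds are proved in Appendix A.

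## 5. Constructions and Lower Bounds

### 5.1 A Common Input Distribution

Fix integers $q\ge2$ and $t\ge1$ with $q^dt\ge2n$. Split $[0,1]^d$ into $N=q^d$ equal cubes with centers $a_j$. Draw a *type* $(j,\tau)$ uniformly from $[N]\times[t]$, then draw $a$ uniformly from $a_j+[-\frac1{4q},\frac1{4q}]^d$. The input is
$$x=\kappa\,(a,e_{j\tau}),\qquad\kappa=(d+1)^{-1/2},$$
where the $e_{j\tau}$ are orthonormal. Each $b\in\{0,1\}^{N\times t}$ defines a labeling $Y=b_{j\tau}$.

We will build networks with $F_b(x)=\theta b_{j\tau}$, where $\theta\le1$ and $\theta\asymp n^{-1/s}$. This gives the risk claims of Theorem 4.4 for the loss $\ell(u,Y)=\min\{1,|u-\theta Y|\}$, as follows.

At least half of the types are unobserved. Flipping $b$ on those types gives zero training risk and population risk at least $\theta/2$. For $b\equiv1$, the tail of this network also witnesses $\mathcal W_1(\mu,\hat\mu)\ge\theta/2$. If $b$ is uniformly random, unobserved labels are independent of the sample, so every algorithm has expected risk at least $\theta/4$.

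To check regularity, fix a smooth $\chi$ that equals one on $[-\frac14,\frac14]^d$ and has compact support in $(-\frac12,\frac12)^d$. For vectors with $|\zeta_j|\le q^{-\beta}$ when $j\ge1$, consider
$$
a\mapsto\Big(a,\ \zeta_0+\sum_{j=1}^N\chi(q(a-a_j))\,\zeta_j\Big).\tag{1}
$$
The sum has first derivative $O(q^{1-\beta})$ and second derivative $O(q^{2-\beta})$. Hence (1) is a chart whose constant depends only on $d$. Every distribution on two such charts is regular, by definition if $\beta>1$ and by (T2) of Appendix A if $\beta=1$.

### 5.2 Before the Activation

Suppose $s>d$ in case (a). Then $p>d/\beta$. Take $q=\lceil(4n)^{1/(\beta s)}\rceil$ and $t=\lfloor q^{2\beta-2d/p}\rfloor$, so that $Nt\ge q^{\beta s}/2\ge2n$. Define a block-diagonal linear map by
$$W_b(a,e_{j\tau})=\kappa\,(a,\ q^{-\beta}b_{j\tau}e_j).$$
It has $d$ singular values equal to $\kappa$, and $N$ others that are at most $\kappa q^{-\beta}\sqrt t\le\kappa N^{-1/p}$. Thus $\|W_b\|_p\le1$.

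Up to the factor $\kappa^2$, the embedding lies on two charts (1) with $\zeta_0=0$, given by $\zeta_j=0$ and by $\zeta_j=q^{-\beta}e_j$. The tail is the norm of the second block, which gives $\theta=\kappa^2q^{-\beta}\asymp n^{-1/s}$.

If $s=d$ in case (a) or (c), the classical construction suffices. Take $t=1$, $q=\lceil(2n)^{1/d}\rceil$ and $W(a,e_j)=\kappa a$. Then $\|W\|_2\le1$, and ReLU leaves the embedding unchanged. Distinct types are embedded at distance at least $\theta=\kappa^2/(2q)$, so the values $\theta b_j$ extend to a 1-Lipschitz tail.

### 5.3 After the Activation

Take $t=1$, $q=\lceil(2n)^{1/d}\rceil$ and $\pi=q^{-\beta}\le\frac12$. Let $\omega_1,\dots,\omega_N$ be independent Bernoulli$(\pi)$ variables on $\Omega=\{0,1\}^N$. Identify $L^2(\Omega)$ with a Euclidean space by multiplying each coordinate by the square root of its probability. This identification commutes with ReLU.

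The vectors $v_j=1-\omega_j/\pi$ are orthogonal and satisfy $|v_j|^2\le1/\pi$. Hence the block-diagonal map
$$W_b(a,e_j)=(a,\ \sqrt\pi\,b_jv_j)$$
has spectral norm one. Since $\mathrm{ReLU}(v_j)=1-\omega_j$,
$$\phi(x)=\kappa\big(a,\ \sqrt\pi\,b_j(1-\omega_j)\big).$$
Up to the factor $\kappa$, this lies on two charts (1). In the first, every $\zeta$ vanishes. In the second, $\zeta_0=\sqrt\pi\,\mathbf 1$ and $\zeta_j=-\sqrt\pi\,\omega_j$, which has norm $\pi=q^{-\beta}$.

The tail is the inner product of the second block with the unit vector $\mathbf 1$. It gives $\theta=\kappa\sqrt\pi(1-\pi)\asymp n^{-\beta/(2d)}$. This proves Theorem 4.4. ∎

In this example, bumps of height $\pi$ allow arbitrary labels to be stored with margin of order $\sqrt\pi$. That square root is the source of the exponent $2d$.

### 5.4 Proof of Proposition 4.5

For part 1, repeat Section 5.3 without the block $a$, with $N=2n$, $\kappa=1$ and $\pi=\frac12$. The second layer outputs $\theta b_j$ with $\theta=2^{-3/2}$. Let all later layers be scalar identities. Flipping the unobserved labels gives risk at least $\theta/2>1/6$.

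For part 2, let $X$ be uniform on $n^2$ orthonormal vectors, and let $W$ project onto the span of the observed ones. The mean of $|z|$ is $1$ under $\hat\mu$ and at most $1/n$ under $\mu$. Away from the origin, $\mu$ has at most $n$ atoms, each of mass $n^{-2}$. Hence $w_m(\mu)\le n(n^2m)^{-1/2}=m^{-1/2}$. Replacing $W$ by $I-W$ makes $\hat\mu=\delta_0$, while $|z|$ has mean at least $1/2$ under $\mu$. ∎

## 6. Discussion and Conclusion

The mechanism proposed by Yu et al. survives training at suitable layers. Their rate holds up to logarithms under a Frobenius constraint, and under a spectral constraint for smooth embeddings. In general, a trained layer adds two to the exponent before the activation and doubles it afterwards.

**Limitations.** We have not optimized logarithms or constants. The lower bounds are worst-case statements whose input distribution depends on $n$. For deep trained backbones, the available bounds on $B$ can be large. Regularity is a condition across scales, which a nearest-neighbor dimension estimate does not certify. The optimal post-ReLU exponent remains open for $2<p<\infty$, and for $p=2$ with $d<4$.

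**Conclusion.** Embedding dimension can replace width in a generalization bound for trained networks. By Proposition 4.5, any explanation of the predictive power of *final-layer* dimension must use further information about the earlier layers, the data or the algorithm.

## References

- Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*.
- Ansuini, A., Laio, A., Macke, J. H., and Zoccolan, D. (2019). Intrinsic dimension of data representations in deep neural networks. *NeurIPS*.
- Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*.
- Bartlett, P. L., Foster, D. J., and Telgarsky, M. (2017). Spectrally-normalized margin bounds for neural networks. *NeurIPS*.
- Boissard, E. and Le Gouic, T. (2014). On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Ann. IHP Probab. Stat.*
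- Chuang, C.-Y., Mroueh, Y., Greenewald, K., Torralba, A., and Jegelka, S. (2021). Measuring generalization with optimal transport. arXiv:2106.03314.
- Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*
- Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*.
- Golowich, N., Rakhlin, A., and Shamir, O. (2018). Size-independent sample complexity of neural networks. *COLT*.
- Hundrieser, S., Staudt, T., and Munk, A. (2022). Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434.
- Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*
- Li, S. and Xu, Y. (2026). Pointwise generalization in deep neural networks. arXiv:2605.18598.
- Magen, R. and Shamir, O. (2023). Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475.
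- Maurer, A. (2016). A chain rule for the expected suprema of Gaussian processes. *Theoret. Comput. Sci.*
- Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*
- Mohammadigohari, M. and Mücke, N. (2026). Brownian heads for deep ReLU representations: Activation mass and the cost of same-sample selection. arXiv:2609.21422.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*.
- Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*.
- Shamir, O. (2026). A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890.
- Vardi, G., Shamir, O., and Srebro, N. (2022). The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233.
- Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*.
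- Yu, J., Ouyang, Z., Deng, H., Wei, C., Ma, W., Zhang, J., Deng, Z., and Liu, Q. (2026). Understanding generalization from embedding dimension and distributional convergence. arXiv:2601.22756.

## Appendix A. Supplement of Theoretical Results

**Roadmap.** Section A.1 collects standard tools, and Section A.2 reduces the problem to a double sample. Section A.3 proves Theorem 4.3 and parts (a) and (c) of Theorem 4.1. Section A.4 proves part (b), and Section A.5 proves Corollary 4.2. Constants $C$ may change between lines. They are universal except where regularity is used, and then they depend only on $(d,\beta,A)$.

### A.1 Preliminaries: Standard Tools

**(T1) Covering probes.** Suppose a class of $[-1,1]$-valued functions on $N$ points shatters at most $v\ge1$ points with margin $\gamma/4$, where $\gamma\le1$. Then it has a sup-norm $\gamma$-cover of log-size at most $Cv\log^2(4N/\gamma)$ (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8).

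If $\mathcal H$ shatters $m\le2n$ points with this margin, then $m\gamma/4\le B\sqrt m$. So on any $2n$ inputs, and for $1/n\le\gamma\le1$, the class $\mathcal H$ has a $[-1,1]$-valued $\gamma$-cover $\mathcal N_\gamma$ with
$$\log|\mathcal N_\gamma|\le CB^2\lambda^2/\gamma^2.\tag{2}$$

**(T2) Held-out convergence.** If $d>2$ and a set has $\varepsilon$-covering numbers at most $(a/\varepsilon)^d$ for all $\varepsilon\le a$, then every distribution on it satisfies $w_m\le C_d\,a\,m^{-1/d}$ (Dudley, 1969; Boissard and Le Gouic, 2014).

**(T3) Random projection.** For $k\ge C\log(2N)$, a matrix with $k$ rows and independent $\mathcal N(0,1/k)$ entries preserves the distances among $N$ given points within a factor two, with probability at least $1/2$ (Johnson and Lindenstrauss, 1984).

**(T4) Bregman divergence.** Let $\Phi$ be convex with 1-Lipschitz gradient $\sigma$, and put $D(y,y')=\Phi(y)-\Phi(y')-\langle\sigma(y'),y-y'\rangle$. Then
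$$\tfrac12|\sigma(y)-\sigma(y')|^2\le D(y,y')\le\langle\sigma(y)-\sigma(y'),y-y'\rangle.\tag{3}$$
The first inequality is in Nesterov (2004, Theorem 2.1.5). The second holds because its right side equals $D(y,y')+D(y',y)$.

**(T5) Chernoff bound.** Consider the average of $k$ i.i.d. variables in $[0,2]$, and its expectation. With probability at least $1-2e^{-t}$, each is at most twice the other plus $Ct/k$.

Let $H_{l,v}$ be the multilinear hat functions of the grid $2^{-l}\mathbb Z^d\cap[0,1]^d$. At each level they are nonnegative and sum to one, and at most $2^d$ are nonzero at any point.

**Lemma A.1 (Consequences of regularity).**

1. For each chart $\Gamma$ there are vectors $\Delta_{l,v}$, with $\Delta_{0,v}=\Gamma(v)$ and $|\Delta_{l,v}|\le C2^{-\beta l}$ for $l\ge1$, such that for all $t$ and $k\ge0$,
$$\Big|\Gamma(t)-\sum_{l\le k}\sum_vH_{l,v}(t)\Delta_{l,v}\Big|\le C2^{-\beta k}.$$
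2. A regular $\nu$ satisfies $w_n(\nu)\le Cn^{-1/d}$. For each $m\le n$, its mean distance to some subspace of dimension at most $Cm$ is at most $Cm^{-\beta/d}$.

*Proof.* The multilinear interpolant $I_l\Gamma(t)$ averages $\Gamma$ over the corners of a grid cell, with weights whose barycenter is $t$. Taylor's formula gives $|\Gamma-I_l\Gamma|\le C2^{-\beta l}$. Since $I_lI_{l-1}=I_{l-1}$, part 1 follows with $\Delta_{l,v}=(\Gamma-I_{l-1}\Gamma)(v)$.

For part 2 with $\beta=1$, take the span of the atoms of a realization of $\nu_m$ with $\mathcal W_1(\nu,\nu_m)\le Am^{-1/d}$. For $\beta>1$, moving each point to a nearest point of the charts changes $w_n$ by at most $2An^{-\beta/d}$, and (T2) applies. For the subspace, take the span of the $\Delta_{l,v}$ with $l\le k$ over all charts, where $2^{dk}\asymp m$. ∎

### A.2 Reduction to a Double Sample

Fix inputs $x_1,\dots,x_{2n}$, and write $\operatorname{avg}_i$ for the average over $i\le2n$. For signs $\xi\in\{\pm1\}^n$ and $v\in\mathbb R^{2n}$, put
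$$[\xi,v]=\frac1n\sum_{i=1}^n\xi_i(v_{n+i}-v_i),\qquad\|v\|^2=\operatorname{avg}_iv_i^2.$$
For a list of vectors $z=(z_1,\dots,z_{2n})$, define
$$\mathcal W(\xi;z)=\sup_{f\ 1\text{-Lipschitz}}[\xi,f(z)],\qquad T(z)=\mathbb E_\xi\mathcal W(\xi;z).$$
Thus $\mathcal W(\xi;z)$ is the Wasserstein distance between the two halves of the list, after swapping $i$ and $n+i$ whenever $\xi_i=-1$. It equals the least average length of a perfect matching between these halves. In particular,
$$|u_i-u_j|\le\kappa|z_i-z_j|+\eta\ \text{ for all }i,j\quad\Longrightarrow\quad\mathcal W(\xi;u)\le\kappa\mathcal W(\xi;z)+\eta.\tag{4}$$

Let $X$ denote the training inputs and $X'$ an independent *ghost sample* of the same size. Write $\hat\mu'$ for the empirical embedding distribution of $X'$.

**Lemma A.2 (Symmetrization).** Let $\mathcal P$ be a property of $2n$-tuples. Suppose that every fixed tuple, after random swaps, has $\mathcal P$ with probability at least $1-\delta/4$. Then, with probability at least $1-\delta/2$ over $X$, the tuple $(X,X')$ has $\mathcal P$ with conditional probability at least $1/2$.

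*Proof.* Swaps preserve the law of $(X,X')$, so $\mathcal P$ fails with probability at most $\delta/4$. Apply Markov's inequality to the conditional failure probability. ∎

For such an $X$, we may fix any embedding. Every event about $X'$ of probability greater than $1/2$ then occurs together with $\mathcal P$ for some $X'$.

**Lemma A.3 (Size of $T$).** Let $z_1,\dots,z_n$ be fixed, with empirical measure $\hat\nu$, and let $z_{n+1},\dots,z_{2n}$ be independent with law $\nu$. If all norms are at most $\rho$, then
$$\mathbb ET(z)\le C\big(w_n(\nu)+w_n(\hat\nu)+\rho/\sqrt n\big).$$

*Proof.* For a list of length $n$, let $\Lambda=\mathbb E_\xi\sup_f\frac1n\sum_i\xi_if(z_i)$, with the supremum over 1-Lipschitz $f$ vanishing at zero. Then $T(z)$ is at most the sum of $\Lambda$ over the two halves.

For an i.i.d. list from $\nu$, subtracting $\int f\,d\nu$ from $f$ costs at most $\rho/\sqrt n$. Introduce an independent copy, apply Jensen's inequality, and remove the signs by symmetry. This gives
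$$\mathbb E\Lambda\le2w_n(\nu)+\rho/\sqrt n.\tag{5}$$

For the fixed half, resample it with independent uniform indices $I_1,\dots,I_n$. The coefficient of $f(z_i)$ becomes $c_i=\sum_{j:I_j=i}\xi_j$. The vector $(c_i)$ has the law of $(\xi_i'|c_i|)$ for fresh signs $\xi'$. All the means $\mathbb E|c_i|$ are equal, and they are at least $(1-1/n)^{n-1}\ge1/e$. By Jensen's inequality, $\Lambda(z_1,\dots,z_n)$ is at most $e$ times the expected $\Lambda$ of the resampled list. Now apply (5) to $\hat\nu$. ∎

### A.3 Comparing Training and Held-Out Errors

Let $\mathcal U_k$ be the set of lists $u_i=k^{-1/2}(h_1(x_i),\dots,h_k(x_i))$ with each $h_r\in\mathcal H\cup\mathrm{ReLU}(\mathcal H)$.

**Lemma A.4 (Chaining over embeddings).** With probability at least $1-\delta/4$ over $\xi$, for all $k\ge1$, all integers $1\le J\le\lambda$ and all $u\in\mathcal U_k$,
$$\mathcal W(\xi;u)\le2J\,T(u)+CJn^{1/J}B\lambda\sqrt{k/n}.\tag{6}$$

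*Proof.* Fix $k$ and $J$. Put $\gamma_j=n^{-j/J}$ and $S=C_0kB^2\lambda^2$, with $C_0$ large. By (2), for $1\le j\le J$ we can partition $\mathcal U_k$ into at most $e^{S/\gamma_j^2}$ cells of diameter at most $2\gamma_j$ in the metric $\max_i|u_i-u_i'|$.

In each cell, choose a representative that minimizes $T$ to within $1/n$. Let $u^j$ be the representative of the cell of $u$, and let $u^0=0$. Then $T(u^j)\le T(u)+1/n$, and $u^j$ is within $4\gamma_{j-1}$ of $u^{j-1}$.

For each possible pair $(v,v')=(u^j,u^{j-1})$, put $Z=\sup_f[\xi,f(v)-f(v')]$. Its mean is at most $T(v)+T(v')$, and changing one sign changes it by at most $16\gamma_{j-1}/n$. By McDiarmid's inequality,
$$Z\le T(v)+T(v')+20\,n^{1/J}\sqrt{S/n}$$
except with probability $e^{-3S/\gamma_j^2}$. There are at most $e^{2S/\gamma_j^2}$ pairs. The total failure probability over $k,J,j$ is at most $\lambda^2\sum_ke^{-C_0k\lambda^2}\le\delta/4$.

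Summing over $j$ and using $\mathcal W(\xi;u)\le\mathcal W(\xi;u^J)+4/n$ proves (6). ∎

The quantity $T$ is invariant under swaps. So Lemma A.2 applies to the property $\mathcal P_1$ that (6) holds at $\xi=\mathbf 1$ for all $k,J,u$. For the rest of this section, fix a training sample satisfying the conclusion of that lemma.

**Proof of Theorem 4.3.** Let $z$ be the list of embeddings of $(X,X')$, and let $V=\Pi W$. Suppose $\mathcal P_1$ holds and $V\ne0$.

Take $k=\lceil C\lambda\rceil$ and a Gaussian matrix $G$ with rows $g_r/\sqrt k$ as in (T3). With probability at least $3/4$, we have $\sum_r|V^\top g_r|^2\le4k\|V\|_2^2$. So some $G$ satisfies this inequality and also preserves the distances in $\Pi z$ within a factor two. For this $G$, the list $G\Pi z/(2\sqrt k\|V\|_2)$ belongs to $\mathcal U_k$. By (4) and (6),
$$\mathcal W(\mathbf 1;\Pi z)\le8J\,T(\Pi z)+E,\qquad E=CJn^{1/J}\lambda^2B\|V\|_2/\sqrt n.$$
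This is trivial when $V=0$. By the triangle inequality, on $\mathcal P_1$,
$$\mathcal W_1(\mu,\hat\mu)\le\Big\{\mathcal W_1(\mu,\hat\mu')+8J\,T(\Pi z)+2\operatorname{avg}_i|z_i-\Pi z_i|\Big\}+E.$$
With probability at least $2/3$ over $X'$, the quantity in braces is at most three times its mean. Choose $X'$ for which this and $\mathcal P_1$ both hold. To bound the mean, apply Lemma A.3 with $\rho=\|V\|_2$, noting that projection does not increase $w_n$. ∎

**Proof of Theorem 4.1(a).** Put $N=n/B^2$. We may assume $N\ge1$, since $\mathcal W_1(\mu,\hat\mu)\le2$. Let $m=\lceil N^{d/(\beta s)}\rceil\le n$. Let $\Pi$ project onto the sum of the subspaces that Lemma A.1 provides for $\mu$ and $\hat\mu$.

The residual term of Theorem 4.3 is at most $Cm^{-\beta/d}\le CN^{-1/s}$. Since $\Pi W$ has rank at most $Cm$, Hölder's inequality gives
$$\frac{B\|\Pi W\|_2}{\sqrt n}\le Cm^{1/2-1/p}N^{-1/2}\le CN^{[(1-2/p)d/\beta-s]/(2s)}\le CN^{-1/s}.$$
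Also $w_n(\mu)+w_n(\hat\mu)\le Cn^{-1/d}\le CN^{-1/s}$. Take $J=\lfloor\lambda\rfloor$. ∎

**Proof of Theorem 4.1(c).** Again assume $n\ge B^2$ and $W\ne0$. Sample $k$ rows of $W$ independently, with probabilities proportional to their squared norms, and normalize them. Their ReLU outputs on $(X,X')$ define a list $u\in\mathcal U_k$.

By homogeneity, $\|W\|_2^2|u_i-u_j|^2$ is an average of $k$ i.i.d. variables in $[0,1]$ with mean $|z_i-z_j|^2$. By (T5) and a union bound, some choice of rows has the following property for all $i,j$: each of $\|W\|_2|u_i-u_j|$ and $|z_i-z_j|$ is at most twice the other plus $C\sqrt{\lambda/k}$. On $\mathcal P_1$, inequalities (4) and (6) with $J=\lfloor\lambda\rfloor$ give
$$\mathcal W_1(\mu,\hat\mu)\le\big\{\mathcal W_1(\mu,\hat\mu')+C\lambda T(z)\big\}+C\lambda\sqrt{\lambda/k}+CB\lambda^2\sqrt{k/n}.$$
For $k=\lceil\sqrt n/B\rceil$, the last two terms are at most $C\lambda^2(B^2/n)^{1/4}$. By Lemmas A.1 and A.3, the quantity in braces has mean at most $C\lambda n^{-1/d}$. Choose $X'$ as before. ∎

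### A.4 Controlling Embeddings after the Activation

**Motivation.** Linear probes of $\sigma(W\psi)$ can memorize, so the random projection argument fails. Instead we use the convex potential $\Phi$ with $\sigma=\nabla\Phi$. By (3), any tangent plane of $\Phi$ that is nearly highest at $y$ has slope close to $\sigma(y)$. The heights of tangent planes are, up to offsets, probes of the backbone. We encode these heights, and never encode $\sigma$ or the embedding vectors.

Subtracting an affine function from $\Phi$ only translates the embedding, so assume $\Phi(0)=0$ and $\sigma(0)=0$. Fix $x_1,\dots,x_{2n}$ and the covers $\mathcal N_\gamma$. Put $y_i=W\psi(x_i)$ and $z_i=\sigma(y_i)$. Both lie in the unit ball $\mathbb B$. Throughout, $f$ is 1-Lipschitz with $f(0)=0$.

#### A.4.1 Sketches

A *sketch* consists of the following data:

- functions $\hat h_e\in\mathcal N_{\gamma_e}$ for $e\le r$, where each $1/\gamma_e$ is an integer;
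- an $m\times r$ matrix $\hat\alpha$, where $m\ge1$, with $q$ nonzero entries, all in $n^{-2}\mathbb Z\cap[-n,n]$;
- offsets $\hat b_j\in n^{-1}\mathbb Z\cap[-3n^2,0]$ and values $\hat f_j\in n^{-1}\mathbb Z\cap[-1,1]$ for $j\le m$.

Its *output* is the vector $v_i=\hat f_{j(i)}$, where $j(i)$ is the first maximizer of
$$\mathrm{score}_j(i)=\sum_e\hat\alpha_{je}\hat h_e(x_i)+\hat b_j.$$
Its *size* is
$$\lambda(m+q)+B^2\lambda^2\sum_e\gamma_e^{-2}.\tag{7}$$

A size of at most $n$ forces $m,q,r,1/\gamma_e\le n$. Each index or number in the sketch then has at most $n^C$ possible values. Together with (2), this shows that there are at most $e^{CS}$ sketches of size at most $S$, for $\lambda\le S\le n$.

Hoeffding's inequality gives $\mathbb P([\xi,v]>t\|v\|)\le e^{-nt^2/8}$. Take a union bound over pairs of sketches and over $\lceil S\rceil$. With probability at least $1-\delta/4$,
$$[\xi,v-v']\le C\|v-v'\|\sqrt{S/n}\tag{8}$$
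for all $S\in[\lambda,n]$ and all outputs $v,v'$ of sketches of size at most $S$. The zero vector is one such output. This event does not depend on the embedding or on $(d,\beta,A)$.

**Lemma A.5 (Decoding by tangent planes).** Let $c_j=\sigma(y_j')$ with $y_j'\in\mathbb B$, for $j\le m$. Let $u_1,\dots,u_r$ be unit vectors with accuracies $\gamma_e$, where each $1/\gamma_e$ is an integer. Let $\alpha$ be an $m\times r$ matrix with $q$ nonzero entries, all in $[-n,n]$. Put
$$\eta_j=\Big|c_j-\sum_e\alpha_{je}u_e\Big|+\sum_e|\alpha_{je}|\gamma_e.$$
If (7) is at most $n$, then for every $f$ some sketch of size at most (7) has output $v$ with
$$\|v-f(z)\|^2\le C\Big(\frac1n+\operatorname{avg}_i\min_j\big[D(y_i,y_j')+\eta_j\big]\Big).$$

*Proof.* The tangent plane of $\Phi$ at $y_j'$ is $P_j(y)=\langle c_j,y\rangle+b_j$, where $b_j=-D(0,y_j')\in[-1,0]$. It satisfies $\Phi(y)-P_j(y)=D(y,y_j')$.

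The function $\langle W^\top u_e,\psi(\cdot)\rangle$ is a probe, so some $\hat h_e\in\mathcal N_{\gamma_e}$ satisfies $|\hat h_e(x_i)-\langle u_e,y_i\rangle|\le\gamma_e$ for all $i$. Round $\alpha$ toward zero to obtain $\hat\alpha$. Since $q\le n$,
$$\Big|\sum_e\hat\alpha_{je}\hat h_e(x_i)-\langle c_j,y_i\rangle\Big|\le\eta_j+1/n.$$
Round $b_j-\eta_j-1/n$ down to obtain $\hat b_j$. It lies in the allowed range because $\eta_j\le1+2n^2$. Every score now underestimates its plane:
$$P_j(y_i)-2\eta_j-3/n\le\mathrm{score}_j(i)\le P_j(y_i).$$
By (3) and the choice of $j(i)$, for every $j$,
$$\tfrac12|z_i-c_{j(i)}|^2\le\Phi(y_i)-P_{j(i)}(y_i)\le\Phi(y_i)-\mathrm{score}_j(i)\le D(y_i,y_j')+2\eta_j+3/n.$$
Round $f(c_j)$ toward zero to obtain $\hat f_j$. Then $|v_i-f(z_i)|\le|z_i-c_{j(i)}|+1/n$, and the claim follows. ∎

#### A.4.2 Small Sketches for Low-Dimensional Embeddings

Call the list $z$ *admissible* with constant $a\ge1$ in the following cases.

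- For $\beta=1$: for every integer $l\ge1$ with $4^{dl}\le n$, some set $\mathcal C_l\subset\sigma(\mathbb B)$ of at most $4\cdot4^{dl}$ points has $\operatorname{avg}_i\operatorname{dist}(z_i,\mathcal C_l)\le a4^{-l}$.
- For $\beta>1$: the list has average distance at most $an^{-\beta/d}$ from a union of at most $a$ charts with constant $a$.

Admissibility is invariant under swaps. Recall that $s=2d/\beta\ge4$.

**Lemma A.6 (Sketch size).** There are $C$ and $Q=CB^2\lambda^5$, with $C$ depending only on $(d,\beta,a)$, such that the following holds. If $z$ is admissible, $k\ge1$ and $Q2^{sk}\le n$, then for every $f$ some sketch of size at most $Q2^{sk}$ has output $v$ with $\|v-f(z)\|\le C2^{-k}$.

*Proof.* Put $\varepsilon=4^{-k}$. Then $k\le\lambda$, $2^{sk}=\varepsilon^{-d/\beta}$ and $\varepsilon\ge n^{-\beta/d}\ge1/n$. By Lemma A.5, it suffices to find centers, directions and coefficients with $|\alpha_{je}|\le C$ and
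$$\operatorname{avg}_i\min_j\big[D(y_i,y_j')+\eta_j\big]\le C\varepsilon,\qquad m+q+\sum_e\gamma_e^{-2}\le Ck^3\varepsilon^{-d/\beta}.\tag{9}$$
Indeed, a large enough constant in $Q$ then ensures both the size bound and $|\alpha_{je}|\le n$. Zero vectors are omitted from the expansions below.

**Case $\beta=1$: a tree of centers.** Set $\mathcal C_0=\{0\}$ and $\varepsilon_l=a4^{-l}$. Join each point of $\mathcal C_l$ to a nearest point of $\mathcal C_{l-1}$, its parent. Let $c_k(i)$ be a point of $\mathcal C_k$ nearest to $z_i$, and let $c_l(i)$ be its ancestor at level $l$. By the choice of parents,
$$|c_l(i)-c_{l-1}(i)|\le|z_i-c_l(i)|+\operatorname{dist}(z_i,\mathcal C_{l-1}).$$
So the averages $r_l=\operatorname{avg}_i|z_i-c_l(i)|$ satisfy $r_k\le\varepsilon_k$ and $r_{l-1}\le2r_l+\varepsilon_{l-1}$. Downward induction gives $r_l\le2\varepsilon_l$, and hence
$$\operatorname{avg}_i|c_l(i)-c_{l-1}(i)|\le6\varepsilon_l.$$

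Take $\mathcal C_k$ as the centers and the normalized tree edges as the directions. Each center is exactly the sum of the $k$ edges on its path from the origin, and each edge has length at most two. Give the edges of level $l$ the accuracy $\gamma_l=4^{l-k}/k$.

For the center $c_k(i)$, the quantity $\eta$ has average at most $\sum_l6\varepsilon_l\gamma_l=6a\varepsilon$. By (3), the corresponding divergence is at most $2|z_i-c_k(i)|$, which has average at most $2a\varepsilon$. Finally, $m\le4\varepsilon^{-d}$ and $q\le km$. Since $d\ge2$,
$$\sum_e\gamma_e^{-2}\le4k^2\sum_{l=1}^k4^{dl}16^{k-l}\le4k^3\varepsilon^{-d}.$$
This proves (9).

**Case $\beta>1$, Step 1: choosing the centers.** Add the constant chart $0$. For each $i$, choose a nearest point $\Gamma(t_i)$ on the charts, at distance $\rho_i\le1$ from $z_i$. Then $\operatorname{avg}_i\rho_i\le a\varepsilon$. Discard unused charts, so that the remaining ones are bounded by $C$.

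Put $\tau=\varepsilon^{1/\beta}$ and $M=4a\varepsilon/\tau^2\ge4a$. Define
$$g_i=D\Gamma(t_i)^\top y_i,\qquad\tilde t_i=t_i+g_i/M\in[-1,2]^d.$$
Suppose $i$ and $j$ use the same chart. Apply Taylor's formula at $t_i$ and at $t_j$, and use $|t|^\beta\le\varepsilon(1+|t|^2/\tau^2)$. This gives
$$
\begin{aligned}
\langle z_i-z_j,y_i-y_j\rangle
&\le\langle t_i-t_j,g_i-g_j\rangle+2a|t_i-t_j|^\beta+2(\rho_i+\rho_j)\\
&\le\langle t_i-t_j,g_i-g_j\rangle+\tfrac M2|t_i-t_j|^2+2a\varepsilon+2(\rho_i+\rho_j)\\
&\le\tfrac M2|\tilde t_i-\tilde t_j|^2+2a\varepsilon+2(\rho_i+\rho_j).
\end{aligned}
$$
Partition $[-1,2]^d$ into at most $C\tau^{-d}$ cells of diameter at most $\tau$. Group the indices by their chart and the cell of $\tilde t_i$. In each group, choose an index $j$ minimizing $\rho_j$, and take $z_j$ as a center with $y_j'=y_j$. There are $m\le C\varepsilon^{-d/\beta}$ centers. By (3), every $i$ in the group of $j$ satisfies
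$$D(y_i,y_j)\le4a\varepsilon+4\rho_i.\tag{10}$$

**Step 2: choosing the directions.** Let $k'=\lceil2k/\beta\rceil$. Take as directions the normalized vectors $\Delta_{l,v}$ of Lemma A.1, for $l\le k'$ and all charts. Give level $l$ the accuracy
$$\gamma_l=1/\big\lceil(k'+1)2^{\beta(k'-l)}\big\rceil.$$
Expand $z_j$ on its own chart with the coefficients $H_{l,v}(t_j)|\Delta_{l,v}|\le C$. Then
$$\eta_j\le\rho_j+C2^{-\beta k'}+C\sum_{l\le k'}2^{-\beta l}\gamma_l\le\rho_j+C\varepsilon.$$
Since $\rho_j\le\rho_i$ within each group, this and (10) give the first part of (9). Also $q\le2^d(k'+1)m$. Since $d\ge2\beta$,
$$\sum_e\gamma_e^{-2}\le Ck^2\sum_{l\le k'}2^{dl}\,4^{\beta(k'-l)}\le Ck^32^{dk'}\le Ck^3\varepsilon^{-d/\beta}.$$
This gives the second part of (9). ∎

#### A.4.3 Proof of Theorem 4.1(b)

**Step 1: chaining.** Work on the event (8), and let $z$ be admissible. Let $k_*$ be the largest $k\ge1$ with $Q2^{sk}\le n$, or $0$ if there is none. Then $2^{-k_*}\le2(Q/n)^{1/s}$.

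Given $f$, let $v^0=0$, and let $v^1,\dots,v^{k_*}$ be the outputs from Lemma A.6. Apply (8) to each $v^k-v^{k-1}$, and apply $[\xi,v]\le2\|v\|$ to $f(z)-v^{k_*}$. Since $s\ge4$,
$$[\xi,f(z)]\le C2^{-k_*}+C\sum_{k=1}^{k_*}2^{-k}\sqrt{Q2^{sk}/n}\le C2^{-k_*}.$$
Hence every admissible list satisfies
$$\mathcal W(\xi;z)\le C\,(B^2\lambda^5/n)^{1/s}.\tag{11}$$
Let $\mathcal P_2$ be the property that (11) holds at $\xi=\mathbf 1$ for all admissible embedding lists and all $(d,\beta,a)$. Lemma A.2 applies to $\mathcal P_2$.

**Step 2: the ghost sample is admissible.** Fix a training sample satisfying the conclusion of Lemma A.2, and an embedding with $\mu$ and $\hat\mu$ regular. We claim that the embedding list of $(X,X')$ is admissible with $a=CA$, with probability at least $7/8$ over $X'$.

For $\beta>1$, combine the two families of charts and apply Markov's inequality.

For $\beta=1$, let $m=\lceil4^{dl}\rceil\le n$. Since $w_m\le A4^{-l}$, each of $\mu$ and $\hat\mu$ has mean distance at most $A4^{-l}$ from some $m$ points of $\sigma(\mathbb B)$. Let $\mathcal C_l$ be the union of these two sets. By (T5) and a union bound, with probability at least $7/8$ the ghost sample has average distance at most $2A4^{-l}+C(\log n)/n$ from $\mathcal C_l$ for every such $l$. Since $4^{-l}\ge n^{-1/2}$, the claim follows.

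**Step 3: conclusion.** With probability at least $3/4$, we also have $\mathcal W_1(\mu,\hat\mu')\le4w_n(\mu)\le Cn^{-1/d}$. This event and admissibility hold together with probability at least $5/8$, so some $X'$ satisfies both of them and $\mathcal P_2$. For that $X'$,
$$\mathcal W_1(\mu,\hat\mu)\le Cn^{-1/d}+C(B^2\lambda^5/n)^{1/s}\le C\lambda^3(B^2/n)^{1/s}.$$
The two uses of Lemma A.2, for $\mathcal P_1$ and $\mathcal P_2$, have total failure probability at most $\delta$. This completes the proof of Theorem 4.1. ∎

### A.5 From Distributional Convergence to Risk

**Proof of Corollary 4.2.** Let class $k$ have probability $p_k$, sample count $n_k$, and embedding distributions $\mu_k$ and $\hat\mu_k$. Then
$$R(F)-\hat R_n(F)\le\sum_k\Big|p_k-\frac{n_k}n\Big|+\bar L\sum_{k:n_k\ge1}\frac{n_k}n\,\mathcal W_1(\mu_k,\hat\mu_k).$$
The first sum has mean at most $\sqrt{K/n}$. By McDiarmid's inequality, it exceeds its mean by at most $\sqrt{2\log(2/\delta)/n}$, with probability at least $1-\delta/2$.

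Conditionally on the labels, the inputs in each class are i.i.d. Regularity at sample size $n$ implies regularity at every smaller size. Apply Theorem 4.1 with confidence parameter $\delta/(2K)$ to each class with $n_k\ge2$, and use $\mathcal W_1\le2$ when $n_k=1$. Finally, concavity gives
$$\frac1n\sum_kn_k^{1-1/s}\le(K/n)^{1/s}.\qquad∎$$
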